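# A Short Proof of the Phase-Shift Limit of Programmable Photonics

Claude

*Autonomous unpublished manuscript*

**Hamerly et al. found that an $N$-mode interferometer with $N^2$ lumped phase shifters, programmed exactly to a Haar-random unitary, needs an average phase shift of at least order $1/\sqrt N$. We prove this bound, with the same constants, by integrating one test function over the phase settings. The proof uses no entropy calculation, no reduction to a single phase shifter, and no Lagrange optimization. It holds at every $N$, and shows that only an exponentially small fraction of targets can beat the bound by a fixed factor. The same integral gives the stricter bound for Mach-Zehnder meshes and, for circuits with $2N^2$ phase shifters, the bound for non-unitary Gaussian targets in the weak-scattering limit.**

---

Programmable interferometers apply a chosen linear map to a set of optical modes, and are used in signal processing, machine learning, and quantum optics [1]. Their power, loss, and size depend on how far their phase shifters must be tuned. In the usual meshes of Mach-Zehnder interferometers (MZIs) [2, 3], the average phase shift stays of order one as the circuit grows. How much smaller could it be in a better architecture?

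Hamerly, Basani, Sludds, Vadlamani, and Englund [4] answered this for circuits with $N^2$ phase shifters and Haar-random targets. They derived a lower bound of order $1/\sqrt N$ with explicit constants, and showed that the 3-MZI mesh [5] comes close to it. Their derivation first bounds the Jacobian of the map from phases to matrices. It then transfers the entropy of the Haar measure to the phases, reduces to one phase by equipartition, and solves a constrained variational problem through its Lagrange dual. Later work quotes the bound and applies entropic reasoning to perturbative programming [6]. We know of no other proof.

In this paper, we keep the two geometric inputs of Ref. [4], the Jacobian bound and the volume of $U(N)$, and replace the remaining steps by the inequality $e^y\ge 1+y$. The key is to bound the contribution of the setting that a programmer chooses by the sum over *all* settings that realize the target. The average of this sum is an ordinary integral, whatever the programming rule. The test function is borrowed from the textbook treatment of maximum entropy [7], and volume counting is familiar from circuit complexity [8]. Sec. 1 proves the main theorem. Secs. 2 and 3 apply the method to MZI meshes and non-unitary targets, and are not needed for that proof.

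## 1 Phase Bound from a Single Integral

We fix the model in Sec. 1.1, following Ref. [4], and prove the bound in Sec. 1.2.

### 1.1 Definitions

*1. Circuit—*A circuit with $N$ modes and $n=N^2$ phase shifters is a map $f:\mathbb R^n\to U(N)$ of the form

$$f(x)=U_nD_n(x_n)\cdots U_1D_1(x_1)U_0, \tag{1}$$

with fixed unitaries $U_j$. Each shifter is either single-ended, $D_j(x)=\mathrm{diag}(e^{ix},1,\dots,1)$, or push-pull, $D_j(x)=\mathrm{diag}(e^{ix/2},e^{-ix/2},1,\dots,1)$. Let $r$ be the number of push-pull shifters. The general circuit of Ref. [4] has $r=0$. A push-pull mesh with an output phase screen has $r=N(N-1)$.

*2. Targets—*We measure matrices in the Frobenius norm $\lVert\cdot\rVert$. Let $dU$ be the induced volume element on $U(N)$, and let $V_N$ be the total volume. The target $U$ is drawn from the Haar measure $dU/V_N$. The circuit is programmed by any measurable rule, possibly randomized, that returns phases $\psi$ with $f(\psi)=U$ almost surely.

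*3. Moments—*With $\langle\cdot\rangle$ denoting expectation, the average phase shifts are

$$\langle\psi\rangle_p=\Big\langle\frac1n\sum_j|\psi_j|^p\Big\rangle^{1/p}\quad(1\le p<\infty),\qquad \langle\psi\rangle_\infty=\operatorname{ess\,sup}\,\max_j|\psi_j|. \tag{2}$$

### 1.2 Proving the Bound

There are three steps: (1) bound averages over $\psi$ by integrals over $\mathbb R^n$, (2) choose the integrand, and (3) insert the volume of $U(N)$.

*1. Summing over settings—*Unitary factors preserve the norm, so $\lVert\partial_jf\rVert=\lVert D_j'\rVert$. This equals $1$ for a single-ended shifter and $1/\sqrt2$ for a push-pull one. The Jacobian $J$ is the volume of the parallelepiped with edges $\partial_jf$, which is at most the product of the edge lengths. Thus $J\le2^{-r/2}$, as observed in Ref. [4].

The chosen setting $\psi$ is one of the solutions of $f(x)=U$. For every Borel function $q\ge0$, therefore,

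$$\langle q(\psi)\rangle\le\frac1{V_N}\int_{U(N)}\sum_{x:\,f(x)=U}q(x)\,dU=\frac1{V_N}\int_{\mathbb R^n}qJ\,dx\le\frac1{w^n}\int_{\mathbb R^n}q\,dx, \tag{3}$$

where $w^n\equiv2^{r/2}V_N$. The equality is the area formula [9, Sec. 3.3], the change-of-variables rule for a Lipschitz map that need not be one-to-one.

*2. The test function—*For $m>0$ and finite $p$, set

$$q_m(x)=\exp\Big[\frac1p\sum_j\big(1-|x_j/m|^p\big)\Big]. \tag{4}$$

For $p=\infty$, let $q_m$ be the indicator of the cube $[-m,m]^n$. In either case the integral factorizes as $\int q_m\,dx=(c_pm)^n$, where

$$c_p=\int_{\mathbb R}e^{(1-|y|^p)/p}\,dy=2(ep)^{1/p}\,\Gamma(1+1/p),\qquad c_\infty=2.$$

Take any $m>\langle\psi\rangle_p$. For finite $p$, the exponent of $q_m(\psi)$ has positive mean, so $e^y\ge1+y$ gives $\langle q_m(\psi)\rangle\ge1$. For $p=\infty$, we have $q_m(\psi)=1$ almost surely. Eq. (3) now reads $1\le(c_pm/w)^n$. Letting $m$ decrease to $\langle\psi\rangle_p$ gives

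$$\langle\psi\rangle_p\ge w/c_p. \tag{5}$$

*3. The volume—*We use two classical identities, both derived in Appendix A. They are the volume of the unitary group [10] and Raabe's integral:

$$V_N=\prod_{k=0}^{N-1}\frac{(2\pi)^{k+1}}{k!},\qquad \int_0^1\log\Gamma(x+t)\,dt=\tfrac12\log2\pi+x\log x-x\quad(x>0). \tag{6}$$

Since $\log\Gamma$ is convex, $\log k!\le\int_k^{k+1}\!\int_0^1\log\Gamma(x+t)\,dt\,dx$. Summing over $k$ yields

$$\log V_N\ge\frac{N^2}2\log2\pi-\int_0^N(x\log x-x)\,dx=\frac{N^2}2\log\frac{2\pi e^{3/2}}N. \tag{7}$$

Eqs. (5) and (7) prove the result of Ref. [4], with no large-$N$ approximation.

**Theorem.** *Let a circuit of the form (1), with $N^2$ phase shifters of which $r$ are push-pull, realize a Haar-random unitary exactly. Then for every $N\ge1$ and $1\le p\le\infty$,*

$$\langle\psi\rangle_p\ \ge\ \frac{(2^{r/2}V_N)^{1/N^2}}{c_p}\ \ge\ \frac{2^{r/(2N^2)}}{c_p}\sqrt{\frac{2\pi e^{3/2}}N}. \tag{8}$$

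*In particular, every such circuit obeys*

$$\langle\psi\rangle_1\ge\sqrt{\frac{\pi}{2e^{1/2}N}},\qquad \langle\psi\rangle_2\ge\sqrt{\frac{e^{1/2}}N},\qquad \langle\psi\rangle_\infty\ge\sqrt{\frac{\pi e^{3/2}}{2N}}. \tag{9}$$

*For a push-pull mesh, these bounds increase by the factor $2^{(1-1/N)/2}$.*

The last factor tends to the $\sqrt2$ quoted in Ref. [4]. Table 1 lists the constants.

| Norm | $c_p$ | General circuit | Mesh, $N\to\infty$ |
|---|---|---|---|
| $L_1$ | $2e$ | $0.98/\sqrt N$ | $1.38/\sqrt N$ |
| $L_2$ | $\sqrt{2\pi e}$ | $1.28/\sqrt N$ | $1.82/\sqrt N$ |
| $L_\infty$ | $2$ | $2.65/\sqrt N$ | $3.75/\sqrt N$ |

*Table 1: The bounds of Eq. (8), rounded. They agree with Table 2 of Ref. [4].*

The entropy bound of Ref. [4] was not needed above, but it also follows. Taking indicator functions in Eq. (3) shows that $\psi$ has a density $P\le w^{-n}$. Hence

$$H_\psi=\langle-\log P(\psi)\rangle\ge\log V_N+\tfrac r2\log2. \tag{10}$$

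The same integral controls individual targets. Suppose that $U$ has some setting $x$ with $(\frac1n\sum_j|x_j|^p)^{1/p}\le m$, read as a maximum when $p=\infty$. Then $q_m(x)\ge1$, so the sum in Eq. (3) is at least one at $U$. Such targets therefore have Haar measure at most $(c_pm/w)^n$. In other words, *at most a fraction $\lambda^{N^2}$ of targets can be realized with $\lambda$ times the phase budget of Eq. (8).* For $N=16$ and $\lambda=0.9$, this fraction is below $2\times10^{-12}$.

## 2 Applying the Bound to MZI Meshes

Ref. [4] applies the stricter bound to MZI meshes by rewriting them in push-pull form. Sec. 2.1 verifies it directly for the physical phases of a single-ended mesh. Sec. 2.2 recovers the factor by which the 3-MZI exceeds it.

### 2.1 Single-Ended Meshes

Consider a mesh $f=\Phi T_K\cdots T_1$ with $K=N(N-1)/2$. Here $\Phi$ is a screen of $N$ output phases. Each crossing $T_j$ acts on two modes and consists of fixed couplers and two single-ended shifters. We show that $J\le2^{-K}$, so that all the conclusions of Sec. 1.2 hold with $r$ replaced by $N(N-1)$.

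Replace each derivative $\partial f$ by its Hermitian generator $-i(\partial f)f^{-1}$, which preserves inner products. We may assume that the generators are linearly independent, since otherwise $J=0$. We use the following notation:

- $\mathcal D$ is the space of real diagonal matrices.
- $\mathcal B_j$ is the four-dimensional space of Hermitian matrices supported on the modes of crossing $j$.
- $R_j=\Phi T_K\cdots T_{j+1}$ is the circuit downstream of crossing $j$.
- $S_j$ is the real span of the generators of the shifters in $R_j$.

Each generator of crossing $j$ has the form $R_jQR_j^{-1}$, where $Q\in\mathcal B_j$ is a rank-one projector.

We claim that $R_j\mathcal DR_j^{-1}\subseteq S_j$. For $j=K$, the screen supplies these matrices. If the claim holds at $j$, then $S_j$ contains two dimensions of $R_j\mathcal B_jR_j^{-1}$. By independence, the generators of crossing $j$ supply the other two. Since $T_j\mathcal DT_j^{-1}\subseteq\mathcal D+\mathcal B_j$, the claim holds at $j-1$.

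Let $\Pi_j\in\mathcal D$ project onto the modes of crossing $j$. By the claim, each generator of this crossing lies within distance $\lVert Q-\Pi_j/2\rVert=1/\sqrt2$ of $S_j$. Gram-Schmidt orthogonalization, starting from the output, gives $J\le(1/\sqrt2)^{2K}=2^{-K}$.

### 2.2 3-MZI Mesh

For comparison, we repeat the calculation of Ref. [4] for the triangular mesh, using the exact phase distribution. With its fixed offsets included, the 3-MZI crossing is

$$T=C\begin{bmatrix}ie^{ia}&0\\0&1\end{bmatrix}C\begin{bmatrix}-ie^{ib}&0\\0&1\end{bmatrix}C,\qquad C=\frac1{\sqrt2}\begin{bmatrix}1&i\\i&1\end{bmatrix}.$$

Its first row $(\rho,\tau)$ satisfies $|\tau|^2-|\rho|^2=\cos a\cos b$ and $2\rho\bar\tau=\cos a\sin b-i\sin a$. Thus $a\in[-\pi/2,\pi/2]$ and $b\in[-\pi,\pi]$ are latitude and longitude on the sphere of splitting ratios $\rho/\tau$.

The distribution of these ratios is due to Russell et al. [11], and arises as follows. The mesh reduces the target one row at a time. The last row of an $l\times l$ Haar unitary is a normalized complex Gaussian vector $(u_1,\dots,u_l)$. The $k$th crossing merges the amplitude collected from $u_1,\dots,u_k$ with $u_{k+1}$. Its splitting ratio therefore has uniform phase, and $|\tau|^2=\sum_{j\le k}|u_j|^2/\sum_{j\le k+1}|u_j|^2$ has density $ky^{k-1}$ on $[0,1]$. By invariance, the block that remains is Haar of size $l-1$.

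Under the uniform measure on the sphere, $|\tau|^2$ is uniform on $[0,1]$. So for each $k=1,\dots,N-1$, there are $N-k$ crossings with density

$$P_k(a,b)=\frac{k\cos a}{4\pi}\Big(\frac{1+\cos a\cos b}2\Big)^{k-1}. \tag{11}$$

On the rectangle of allowed $(a,b)$, the bracket attains its maximum only at the origin, where it is nondegenerate. It is thus at most $e^{-c(a^2+b^2)}$ for some $c>0$. By dominated convergence, the absolute moments of $\sqrt k\,a$ and $\sqrt k\,b$ tend to those of a centered Gaussian of variance 2. The screen contributes $O(1/N)$ to both $\langle\psi\rangle_1$ and $\langle\psi\rangle_2^2$. As $N\to\infty$,

$$\langle\psi\rangle_1\sim\frac2{N^2}\sum_k\frac{2(N-k)}{\sqrt{\pi k}}\sim\frac{16}{3\sqrt{\pi N}},\qquad \langle\psi\rangle_2^2\sim\frac2{N^2}\sum_k\frac{2(N-k)}k\sim\frac{4\log N}N. \tag{12}$$

The $L_1$ moment exceeds the mesh bound by the limiting factor $16e^{1/4}/(3\pi)\approx2.18$, as found in Ref. [4].

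## 3 Extending the Bound: Non-Unitary Targets

Now let the circuit (1) act on any number of modes and have $n=2N^2$ shifters. It realizes the $N\times N$ block $M=X^\dagger fY$, where the fixed isometries $X$ and $Y$ select the ports. Suppose that the target has a density $P_M$ on $\mathbb C^{N\times N}\cong\mathbb R^n$ with finite entropy $H_M$, that its operator norm is at most $\mu$, and that it is realized exactly.

For a single-ended shifter, $\partial_jf=if\,vv^\dagger$ for some unit vector $v$. The matrix $Z=[\,f^\dagger X\ \ Y\,]$ has $Z^\dagger Z=\begin{bmatrix}I&M\\M^\dagger&I\end{bmatrix}$, whose operator norm is $1+\lVert M\rVert_{\rm op}$. At every setting that realizes a target, therefore,

$$\lVert\partial_jM\rVert=|X^\dagger fv|\,|Y^\dagger v|\le\tfrac12|Z^\dagger v|^2\le\frac{1+\mu}2. \tag{13}$$

A push-pull derivative is half the difference of two such terms, so it obeys the same bound. Hence $J\le((1+\mu)/2)^n$ at these settings.

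For $m>\langle\psi\rangle_p$, we have $\langle\log q_m(\psi)\rangle\ge0$ as before. Jensen's inequality and the sum over settings give

$$e^{H_M}\le\Big\langle\frac{q_m(\psi)}{P_M(M)}\Big\rangle\le\int_{\lVert M\rVert_{\rm op}\le\mu}\ \sum_{x\,\mapsto M}q_m(x)\,dM\le\Big(\frac{1+\mu}2\,c_pm\Big)^n.$$

It follows that

$$\langle\psi\rangle_p\ge\frac2{1+\mu}\,\frac{e^{H_M/n}}{c_p}. \tag{14}$$

Take independent centered Gaussian entries with variance $\sigma^2$ in each quadrature, conditioned on $\lVert M\rVert_{\rm op}\le\mu=\sqrt\sigma$. Some conditioning is necessary because the circuit is passive. As $\sigma\to0$ at fixed $N$, the entropy of $M/\sigma$ tends to that of a standard Gaussian, so $e^{H_M/n}\sim\sqrt{2\pi e}\,\sigma$. Eq. (14) becomes

$$\langle\psi\rangle_2\ge(2-o(1))\,\sigma. \tag{15}$$

This is the weak-scattering bound that Ref. [4] derives for MZI circuits and attains with 3-MZI crossbars. The proof here does not assume that the circuit is built from MZIs.

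## 4 Conclusion

For a circuit with $N^2$ lumped phase shifters that realizes Haar-random unitaries exactly, the phase-shift limit follows from one inequality, Eq. (3), and the volume of $U(N)$. Exponential test functions give the finite moments. Indicator functions give the $L_\infty$ and entropy bounds. The constants of Ref. [4] hold at every size, and the chance that a target can beat them by a fixed factor is exponentially small in $N^2$.

Like the original derivation, the proof needs the number of phase shifters to equal the dimension of the target space. With more shifters, a typical target has a continuum of settings, and the sum in Eq. (3) diverges. Overcomplete circuits, approximate programming, and continuously tuned waveguides would each require a further argument.

## Appendix

### A The Identities in Eq. (6)

The volume is computed by the standard fibration [10]. The map that sends $U\in U(k+1)$ to its first column has image $S^{2k+1}$, of area $2\pi^{k+1}/k!$, and its fibers are isometric to $U(k)$.

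At the identity, a tangent vector orthogonal to the fiber has the form $\begin{bmatrix}it&-z^\dagger\\z&0\end{bmatrix}$, with $t\in\mathbb R$ and $z\in\mathbb C^k$. Its squared length is $t^2+2|z|^2$, while that of its image is $t^2+|z|^2$. Thus $2k$ real directions shrink by a factor of $\sqrt2$, and by invariance the same holds at every point. It follows that

$$V_{k+1}=2^k\,\frac{2\pi^{k+1}}{k!}\,V_k=\frac{(2\pi)^{k+1}}{k!}\,V_k,\qquad V_0=1.$$

For Raabe's integral, both sides have derivative $\log x$, because $\Gamma(x+1)=x\Gamma(x)$. Their difference is therefore constant, and it tends to zero as $x\to\infty$ by Stirling's formula. Estimates of $\prod_kk!$ sharper than the one used in Eq. (7) are known [12], but are not needed here.
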